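# Exact randomization tests of copula symmetry with arbitrary statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a test of copula symmetry from iid data whose size is exact at every sample size, for any statistic, any symmetric copula in any dimension, and unknown continuous margins. The statistic is computed after a small random part of the sample has been set aside. Some of that part is returned as decoys, and critical values come from other subsamples that could equally have been the original one. The method is exact for every hypothesis under which known bounded functions of blocks of observations have mean zero. With suitable tuning the symmetry test is consistent. It is also asymptotically equivalent, under the null and contiguous alternatives, to the randomization test that knows the margins. The equivalence holds for rank statistics that are asymptotically functions of the Gaussian limit of the empirical process and have no ties in the limit. By contrast, no rule for imputing margins from ranks makes the classical randomization test of bivariate exchangeability valid uniformly over statistics and null copulas.

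## 1 Introduction

Let $C$ be the copula of a random vector in $\mathbf R^d$ with continuous margins, and let $U$ have distribution $C$. Let $\mathbf G$ be a group of symmetries of $[0,1]^d$, each of which permutes the coordinates and replaces some $u_j$ by $1-u_j$. We call $C$ symmetric if
$$gU\overset{\mathcal D}{=}U\quad\text{for all }g\in\mathbf G. \tag{1.1}$$
Exchangeability and radial symmetry are the leading examples. Our subject is the problem of testing (1.1) from an independent and identically distributed (iid) sample when the margins are unknown.

With known margins, one could transform each observation by a random element of $\mathbf G$ and recompute the test statistic (Hoeffding, 1952; Romano, 1989). This randomization test has two valuable properties: its size is exact, and the statistic is arbitrary. Beare and Seo (2020) obtained a feasible version by transforming the ranks and then ranking again. They proved it asymptotically valid, at bivariate copulas with continuous partial derivatives, for six statistics of Genest, Nešlehová and Quessy (2012) and Genest and Nešlehová (2014). Their result retains neither property, and they asked which other statistics may be used.

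We show that both properties can be recovered. Theorem 3.1 gives a p-value that is exactly uniform under (1.1), whatever the sample size, copula and statistic. The statistic is evaluated on a random subsample that can contain all but a vanishing fraction of the data. Theorem 4.2 shows that, with suitable tuning, this costs no local power for a large class of rank statistics, which we call first order. For these, barring ties in the limit, our p-value differs by $o_{\mathrm P}(1)$ from the one that uses the true margins.

Section 5 shows that re-ranking cannot achieve the same. With a simple statistic, the test of Beare and Seo has limiting rejection rate $0.081$ at nominal level $0.05$ under independence. For any other way of imputing the margins from ranks, the worst-case size of the resulting test of bivariate exchangeability tends to one.

Our procedure therefore never transforms an observation. We set aside a few blocks of data and select some of them with a random bias toward asymmetry. These are mixed back in as decoys. Under the null, the conditional law of the decoys' identities is known exactly, so we may redraw them. The bias is large enough to conceal the asymmetry of the original sample, and redrawing replaces that asymmetry by a fresh draw from its null distribution. The argument uses only that certain bounded functions of a block have mean zero. It thus applies to hypotheses with no group structure, such as bounded moment restrictions or the vanishing of Kendall's tau.

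Other tests of copula symmetry include those of Bahraoui and Quessy (2017) and Baringhaus and Grübel (2026), and Seo (2018) applies re-ranking to the equality of two copulas. Randomization tests without exact invariance are studied by Chung and Romano (2013), Canay, Romano and Shaikh (2017) and Dobler (2019). Their guarantees outside the invariant case are asymptotic and restrict the statistic. Dutz and Zhang (2025) show that exact tests based on groups are unavailable for wide classes of hypotheses. There is no conflict with our results, as our resamples are not images of the data under a group.

The closest work in aim is the approximate co-sufficient sampling of Barber and Janson (2022) and Bhaduri et al. (2025). It produces approximately exchangeable copies of the data under a parametric null. We take from it the idea that auxiliary randomness can create a useful conditioning variable. Our copies are exactly exchangeable and our null is nonparametric.

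Several ingredients also have precedents. Our inclusion probabilities have the form of the empirical likelihood weights of Owen (1988), which Hall and Presnell (1999) and Brown and Newey (2002) use to impose a null on the bootstrap. The product in (3.2) appears in betting tests for a bounded mean (Waudby-Smith and Ramdas, 2024). Thams et al. (2023) select observations so as to shift their distribution, and Berrett et al. (2020) relabel observations nonuniformly. We do not know of an earlier use of these devices to calibrate arbitrary statistics exactly under moment restrictions.

Section 2 introduces the hypotheses and statistics. Section 3 describes the procedure, and Section 4 studies its power. Section 5 treats re-ranking, and Section 6 concludes. All proofs are in Appendix A.

## 2 Hypotheses and test statistics

### 2.1 Basic setup

Let $X_1,\ldots,X_n$ be iid with law $P$ on a measurable space $\mathcal X$. The null hypothesis is $P\in\mathcal P_0$.

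**Definition 2.1.** *Contrasts* for $\mathcal P_0$ are measurable functions $\psi_{\ell b}:\mathcal X^b\to[-1,1]$, $\ell,b\geq1$, such that $\mathrm E\psi_{\ell b}(X_1,\ldots,X_b)=0$ whenever $P\in\mathcal P_0$.

Exact size will require nothing more. To discuss power, let $L_0^2(P)$ be the space of centered square integrable functions, with inner product $\langle\cdot,\cdot\rangle$. Put $\xi_m(h)=m^{-1/2}\sum_{i\leq m}h(X_i)$, centering $h$ if necessary. Let $\xi$ be the centered Gaussian process on $L_0^2(P)$ with covariance $\langle h,h'\rangle$.

**Definition 2.2.** The contrasts are *linear* at $P\in\mathcal P_0$ if there are $f_\ell\in L_0^2(P)$, with closed linear span $\mathcal H$, such that

1. $\sqrt b\,\psi_{\ell b}-\xi_b(f_\ell)\to0$ in $L^2$ as $b\to\infty$, for each $\ell$;
2. $\mathrm E[\psi_{\ell b}\,\xi_b(h)]=0$ for all $\ell$, $b$ and $h\perp\mathcal H$.

They *detect* $P\notin\mathcal P_0$ if each $\mathrm E\psi_{\ell b}$ has a limit $\mu_\ell$ as $b\to\infty$, and some $\mu_\ell\neq0$.

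For example, suppose $\mathcal P_0$ is defined by the vanishing of the means of countably many kernels bounded by one. Let $\psi_{\ell b}$ be the U-statistic of the $\ell$th kernel, or zero if $b$ is less than its order. By the Hoeffding decomposition, these contrasts are linear at every null law and detect every other law.

### 2.2 Contrasts for copula symmetry

Now let $P$ range over laws on $\mathbf R^d$ with continuous margins, and let $\mathcal P_0$ be given by (1.1). Write $U_i$ for the vector of probability integral transforms of $X_i$, and identify $L^2_0(P)$ with $L_0^2(C)$. For a function $h$ on the cube put
$$\bar h=|\mathbf G|^{-1}\sum_{g\in\mathbf G}h\circ g.$$
Let $\varphi_1,\varphi_2,\ldots$ enumerate the functions $\varphi-\bar\varphi$ as $\varphi$ ranges over monomials. Given $b$ observations, let $\hat U_1,\ldots,\hat U_b$ be their vectors of ranks divided by $b+1$, and set
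$$\psi_{\ell b}=\frac1b\sum_{i=1}^b\varphi_\ell(\hat U_i). \tag{2.1}$$

**Lemma 2.1.** *The functions (2.1) are contrasts for (1.1). They are linear at every symmetric copula and detect every other copula.*

### 2.3 Test statistics

A statistic is any sequence $W=(W_m)$ of measurable functions $W_m:\mathcal X^m\to\mathbf R$. Large values count against the null.

**Definition 2.3.** $W$ is *first order* at $P$, with limit $F$, if $F(\xi)$ is a real random variable determined by $\xi$ and
$$(W_m,\xi_m(h_1),\ldots,\xi_m(h_J))\rightsquigarrow(F(\xi),\xi(h_1),\ldots,\xi(h_J))$$
for every finite collection $h_1,\ldots,h_J$. We use the same term for randomized quantities such as p-values.

No continuity of $F$ is required. For each $\epsilon>0$ we can find a continuous function $F_\epsilon$ of finitely many coordinates with $\mathrm P(|F(\xi)-F_\epsilon(\xi)|\geq\epsilon)\leq\epsilon$. Then
$$\limsup_{m\to\infty}\mathrm P(|W_m-F_\epsilon(\xi_m)|\geq\epsilon)\leq\epsilon. \tag{2.2}$$
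In particular, two first order sequences with the same limit differ by $o_{\mathrm P}(1)$.

## 3 Decoy randomization procedure

Given an observed value $W^0$ and resampled values $W^1,\ldots,W^M$, define the p-value
$$\frac{\#\{r\geq0:W^r>W^0\}+V\,\#\{r\geq0:W^r=W^0\}}{M+1}, \tag{3.1}$$
where $V$ is an independent uniform variable on $(0,1)$. It is uniform on $(0,1)$ whenever $W^0,\ldots,W^M$ are exchangeable. Our benchmark for copula symmetry is the classical test.

**Procedure 3.1** (Infeasible randomization test). Draw $g_{ri}$ independently and uniformly from $\mathbf G$. Put $W^0=W_n(U_1,\ldots,U_n)$ and $W^r=W_n(g_{r1}U_1,\ldots,g_{rn}U_n)$ for $r=1,\ldots,M$. Let $p_n^\circ$ be the p-value (3.1).

Our procedure applies to any hypothesis with contrasts. Choose a block length $b\leq n$, a number $L$ of contrasts, and $\eta\in(0,1/2)$. Fix weights $w_\ell>0$ with $\sum_\ell w_\ell\leq1$. Let $\pi$ be the law of a vector $\theta$ whose coordinates $\theta_\ell$ are independent and uniform on $[-w_\ell,w_\ell]$.

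**Procedure 3.2** (Decoy randomization test).

1. Form $N=\lfloor n/b\rfloor$ disjoint blocks of $b$ observations. Let $\psi_i$ be the vector of the first $L$ contrasts evaluated on block $i$.
2. Draw $\theta^0$ from $\pi$. Independently over $i$, declare block $i$ *active*, a *decoy*, or *discarded*, with respective probabilities
$$1-2\eta,\qquad \eta(1+\theta^0\cdot\psi_i),\qquad \eta(1-\theta^0\cdot\psi_i).$$
Let $S_0$ be the set of active blocks, and $S$ the set of blocks not discarded. The *pool* is $S$ together with the observations in its blocks.
3. Independently for $r=1,\ldots,M$, draw $\theta^r$ from the law proportional to
$$\prod_{i\in S}(1-\eta+\eta\,\theta\cdot\psi_i)\,\pi(\mathrm d\theta). \tag{3.2}$$
Then form $S_r$ by including each $i\in S$ independently with probability $(1-2\eta)/(1-\eta+\eta\,\theta^r\cdot\psi_i)$.
4. For $r=0,\ldots,M$, merge the blocks in $S_r$ into a single sample, called copy $r$, and let $W^r$ be its statistic. If $S_r$ is empty or $|S_r|<(1-2\eta)N-(\eta N)^{3/4}$, put $W^r=-\infty$ instead.
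5. Let $p_n$ be the p-value (3.1). Reject if $p_n\leq\alpha$.

**Theorem 3.1.** *Let $P\in\mathcal P_0$. For every $n$, $b$, $L$, $M$ and $\eta$, the sets $S_0,\ldots,S_M$ are conditionally iid given the pool. Given $S_r$, copy $r$ is an iid sample from $P$. For every statistic $W$,*
$$\mathrm P(p_n\leq\alpha)=\alpha\quad\text{for all }\alpha\in(0,1).$$
*In particular, with the contrasts (2.1) the test has exact size at every symmetric copula.*

The reason is that a block is discarded with probability $\eta(1-\theta^0\cdot\mathrm E\psi_i)$, which is free of $\theta^0$ under the null. This makes (3.2) the conditional law of $\theta^0$ given the pool, although $P$ is unknown.

The statistic does not see the blocks. It may use the ranks of the merged sample, or the observations themselves. One could instead transform the within-block ranks of whole blocks, but that would calibrate only statistics of those ranks, since a transformed block cannot be interleaved with the others without knowing the margins.

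The density (3.2) is log-concave on a box. If direct sampling is inconvenient, the Markov chain scheme of Besag and Clifford (1989), started at $\theta^0$, preserves exchangeability and hence exact size. The size threshold in Step 4 is asymptotically irrelevant under the null and is there to give consistency.

## 4 Asymptotic properties

Throughout this section we assume that, as $n\to\infty$,
$$b,L,M\to\infty,\qquad \eta\to0,\qquad \frac{b}{\eta\sqrt n}\to0. \tag{4.1}$$
One choice is $b\sim n^{1/4}$ and $\eta=n^{-1/8}$. About $2\eta n$ observations are set aside. By letting $b$ grow slowly, this number can be any $o(n)$ sequence of larger order than $\sqrt n$.

### 4.1 Conditional weak convergence of the copies

Let $\xi_n^r(h)$ be $n^{-1/2}$ times the sum of $h$ over copy $r$. Write $h_{\mathcal H}$ for the projection of $h$ on $\mathcal H$. With $\zeta^1,\zeta^2,\ldots$ independent copies of $\xi$, define
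$$\xi^r(h)=\xi(h-h_{\mathcal H})+\zeta^r(h_{\mathcal H}),\qquad r\geq1.$$
The copies share almost all of their observations. The next lemma says that they are nevertheless asymptotically independent in the directions restricted by the null.

**Lemma 4.1.** *Suppose that the contrasts are linear at $P\in\mathcal P_0$. For $h\in\mathcal H$, the conditional law of $\xi_n^0(h)$ given the pool converges weakly in probability to $N(0,\|h\|^2)$. For each $J$,*
$$(\xi_n,\xi_n^0,\xi_n^1,\ldots,\xi_n^J)\rightsquigarrow(\xi,\xi,\xi^1,\ldots,\xi^J)$$
*in the sense of finite dimensional distributions.*

### 4.2 Power for general hypotheses

We say that alternatives $Q_n$ have score $h$ at $P$ if, under $P$, the likelihood ratio of the sample is $\exp(\xi_n(h)-\|h\|^2/2)+o_{\mathrm P}(1)$.

**Theorem 4.1.** *Assume (4.1). In (a) and (b), suppose that the contrasts are linear at $P\in\mathcal P_0$.*

*(a) Let $W$ be first order at $P$ with limit $F$, and suppose that*
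$$\mathrm P(F(\xi^1)=F(\xi))=0. \tag{4.2}$$
*Then $p_n$ is first order with limit $\mathrm P(F(\xi^1)>F(\xi)\mid\xi)$. If $F$ depends only on the restriction of $\xi$ to $\mathcal H$ and has cdf $K$, then $p_n=1-K(W_n)+o_{\mathrm P}(1)$ under $P$ and under all contiguous alternatives.*

*(b) Let $Q_n$ have score $h\in\mathcal H$. The total variation distance between the joint laws of copies $1,\ldots,M$ under $Q_n$ and under $P$ tends to zero. Hence, for any statistic and any real constants $t_n$,*
$$Q_n(p_n\leq\alpha)\geq Q_n(W^0>t_n)-\alpha^{-1}P(W^0>t_n)-o(1).$$

*(c) If the contrasts detect $P\notin\mathcal P_0$, then $p_n\to0$ in probability under $P$, for any statistic.*

In part (a), $W_n$ is the statistic of the full sample. Its last assertion says that the exact test decides asymptotically as if the null limit distribution were known. For instance, a nondegenerate Kendall's tau yields an exact test of its own vanishing, with the local power of the usual studentized test. Part (b) gives a weaker guarantee that covers statistics which are not first order.

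### 4.3 Power for copula symmetry

**Theorem 4.2.** *Use the contrasts (2.1) and assume (4.1). The test is consistent against every fixed asymmetric copula. Let $C$ be any symmetric copula, and let $W$ be a rank statistic that is first order at $C$ and satisfies (4.2). Then*
$$p_n-p_n^\circ\to0\quad\text{in probability}$$
*under $C$ and under every contiguous sequence of copulas.*

*In particular, let $d=2$, and suppose that the partial derivatives $\dot C_1$ and $\dot C_2$ exist and are continuous on $(0,1)\times[0,1]$ and $[0,1]\times(0,1)$ respectively. The conclusion then holds for each of the six statistics of Beare and Seo (2020) whose null limit cdf is continuous, and their p-value also differs from $p_n$ by $o_{\mathrm P}(1)$.*

The first part places no smoothness condition on $C$, which may be singular.

## 5 Limits of re-ranking

In this section $d=2$ and the hypothesis is exchangeability. Procedure 3.2 of Beare and Seo (2020) swaps the two ranks of each observation with probability $1/2$, breaks ties at random, and ranks again.

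Consider the observation whose first rank is $l$. Let $x_l=1$ if its second rank exceeds $n/2$, and let $x_l=-1$ otherwise. Define $y_l$ in the same way with the coordinates interchanged. With $m=\lfloor n^{1/3}\rfloor$, put
$$W_n=m^{-1/2}\sum_{l=1}^m(x_lx_{l+1}+y_ly_{l+1}-2x_ly_l). \tag{5.1}$$
This statistic measures the squared difference, in the lower tail, between two regression functions that agree under exchangeability. Let $\Phi$ be the standard normal cdf.

**Theorem 5.1.** *Under the independence copula, the test of Beare and Seo with statistic (5.1) and nominal level $\alpha$ has limiting rejection probability*
$$1-\Phi\big(\sqrt{433/597}\;\Phi^{-1}(1-\alpha)\big).$$

The limit is about $0.081$ when $\alpha=0.05$, and about $0.024$ when $\alpha=0.01$.

One might hope to repair the procedure by guessing the unobserved pairs more carefully. Let $R$ be the $n\times2$ array of ranks. An *imputation rule* uses $R$ and independent randomness to produce a real array $U^*$ that has ranks $R$ and has no equal entries in different rows. Let $R^\tau$ be the ranks obtained after swapping row $i$ of $U^*$ whenever $\tau_i=1$, where the $\tau_i$ are independent fair coins. The procedure of Beare and Seo is of this form.

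**Theorem 5.2.** *Fix $\gamma\in(0,1)$. For every imputation rule there are rank statistics $W_n$, and exchangeable copulas with densities $c_n\to1$ in the Hölder norm of exponent $\gamma$, such that under $c_n$*
$$\mathrm P(W_n(R^\tau)\geq W_n(R))\to0.$$
*The randomization test based on the rule, with a growing number of draws, therefore rejects a true null with probability tending to one.*

## 6 Final remarks

Unknown margins do not rule out exact tests of copula symmetry with arbitrary statistics. They do rule out obtaining such tests by imputing the margins and transforming every observation. Decoys avoid the difficulty because each resample consists of real observations.

Our results have limits. The test is randomized and has tuning parameters, although its size does not depend on them. The power results are asymptotic, and we make no claim about power in small samples. They also do not cover noncontiguous sequences of alternatives at ever finer scales, whose asymmetry the copies may inherit. Boundedness of the contrasts cannot simply be dropped (Bahadur and Savage, 1956). Serially dependent data and fitted residuals remain open.

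## A Proofs and supplementary lemmas

In Lemmas A.1 and A.2, $C$ is an arbitrary copula. For continuously differentiable $\varphi$ on the cube, define
$$\mathcal I\varphi(u)=\varphi(u)-\int\varphi\,\mathrm dC+\sum_{j=1}^d\int\partial_j\varphi(v)\big(\mathbf 1(u_j\leq v_j)-v_j\big)\,\mathrm dC(v).$$
Let $\mathcal R$ be the closed span in $L_0^2(C)$ of $\mathcal I\varphi$ over polynomials $\varphi$. By approximation, it contains $\mathcal I\varphi$ for every continuously differentiable $\varphi$.

**Lemma A.1.** *For a polynomial $\varphi$, as $b\to\infty$,*
$$\sqrt b\Big(\frac1b\sum_{i=1}^b\varphi(\hat U_i)-\int\varphi\,\mathrm dC\Big)-\xi_b(\mathcal I\varphi)\to0\quad\text{in }L^2.$$

*Proof.* We have $\hat U_{ij}-U_{ij}=b^{-1}\sum_l(\mathbf 1(U_{lj}\leq U_{ij})-U_{ij})+O(b^{-1})$, and this difference has fourth moment $O(b^{-2})$. By Taylor's theorem, up to an error of order $b^{-1}$ in $L^2$,
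$$\frac1b\sum_i\varphi(\hat U_i)=\frac1b\sum_i\varphi(U_i)+\frac1{b^2}\sum_{i,l}k(U_i,U_l),$$
where $k(v,u)=\sum_j\partial_j\varphi(v)(\mathbf 1(u_j\leq v_j)-v_j)$. The kernel $k$ is bounded and has mean zero in its second argument. By the Hoeffding decomposition, the double sum equals $b^{-1}\sum_l\int k(v,U_l)\,\mathrm dC(v)$, up to a further error of order $b^{-1}$ in $L^2$. ∎

The next lemma is in the spirit of Bickel and Ritov (1997) and Hoff, Niu and Wellner (2014). We prove it by Stein's device of integration by parts.

**Lemma A.2.** *Let $t\in L^2_0(C)$ be orthogonal to $\mathcal R$, and let $\Psi_n$ be complex functions of the ranks with $|\Psi_n|\leq1$. Then $\mathrm E[\Psi_n\xi_n(t)]=0$ for every $n$, and*
$$\mathrm E[\Psi_ne^{\mathrm i\xi_n(t)}]-e^{-\|t\|^2/2}\,\mathrm E\Psi_n\to0.$$

*Proof.* Put $a_j(x)=\mathrm E[t(U)\mathbf 1(U_j\leq x)]$, which is continuous, and $a(u)=(a_j(u_j))_j$. Orthogonality to $\mathcal I\varphi$ means that $\int(t\varphi+a\cdot\nabla\varphi)\,\mathrm dC=0$. Applying this to each observation in turn gives
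$$\mathrm E\Big[f\sum_it(U_i)+\sum_ia(U_i)\cdot\nabla_if\Big]=0 \tag{A.1}$$
for every smooth function $f$ of the sample.

Almost surely, $\Psi_n$ is a polynomial in the indicators $\mathbf 1(U_{ij}<U_{lj})$, $i\neq l$. Replace each indicator by $\kappa((U_{lj}-U_{ij})/\delta)$, where $\kappa$ is smooth, zero below $-1$ and one above $1$. Call the result $\Psi_{n\delta}$. For fixed $n$, the quantity $|\sum_ia(U_i)\cdot\nabla_i\Psi_{n\delta}|$ is at most a constant times
$$\sum_j\sum_{i\neq l}\delta^{-1}\mathbf 1(|U_{lj}-U_{ij}|\leq\delta)\,|a_j(U_{lj})-a_j(U_{ij})|.$$
Its mean tends to zero with $\delta$, because the margins are uniform and the $a_j$ are uniformly continuous.

Take $f=\Psi_{n\delta}e^{\mathrm is\xi_n(\varphi)}$ in (A.1), with $\varphi$ a polynomial and $s$ real. Letting $\delta\to0$ and dividing by $\sqrt n$, we get
$$\mathrm E\Big[\Psi_ne^{\mathrm is\xi_n(\varphi)}\Big(\xi_n(t)+\frac{\mathrm is}{n}\sum_ia(U_i)\cdot\nabla\varphi(U_i)\Big)\Big]=0.$$
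Setting $s=0$ proves the first claim.

The average in this display converges in $L^2$ to $-\int t\varphi\,\mathrm dC$. Also, $\xi_n(\varphi)-\xi_n(t)$ has $L^2$ norm at most $\|\varphi-t\|$, which can be made arbitrarily small. Hence $m_n(s)=\mathrm E[\Psi_ne^{\mathrm is\xi_n(t)}]$ satisfies $m_n'(s)+s\|t\|^2m_n(s)\to0$ uniformly on $[0,1]$. Multiply by $e^{s^2\|t\|^2/2}$ and integrate to obtain the second claim. ∎

*Proof of Lemma 2.1.* The normalized ranks of $gU_1,\ldots,gU_b$ are $g\hat U_1,\ldots,g\hat U_b$. Since $\bar\varphi_\ell=0$, the average over $g\in\mathbf G$ of $\psi_{\ell b}(gU_1,\ldots,gU_b)$ is zero. So $\psi_{\ell b}$ has mean zero when $C$ is symmetric.

For any $C$, Lemma A.1 gives $\mathrm E\psi_{\ell b}\to\int\varphi_\ell\,\mathrm dC$. If all these limits vanish, then $C$ has the same moments as its symmetrization and is symmetric. This proves detection.

Now let $C$ be symmetric. Lemma A.1 gives condition 1 of Definition 2.2 with $f_\ell=\mathcal I\varphi_\ell$. Applying that lemma to the sample $(gU_i)$, and comparing with its application to $\varphi\circ g$, shows that $\mathcal I(\varphi\circ g)=(\mathcal I\varphi)\circ g$ almost surely. Thus the orthogonal projection $h\mapsto\bar h$ maps $\mathcal R$ into itself, and
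$$\mathcal H=\{h\in\mathcal R:\bar h=0\},\qquad h_{\mathcal H}=h-\bar h\ \text{ for }h\in\mathcal R. \tag{A.2}$$

Let $h\perp\mathcal H$. For $f\in\mathcal R$ we have $\langle h-\bar h,f\rangle=\langle h,f-\bar f\rangle=0$. So $\mathrm E[\psi_{\ell b}\xi_b(h-\bar h)]=0$ by Lemma A.2. Also $\mathrm E[\psi_{\ell b}\xi_b(\bar h)]=0$, as is seen by replacing the sample with $(gU_i)$ and averaging over $g$. This proves condition 2. ∎

*Proof of Theorem 3.1.* Write $z_i$ for the data in block $i$, and fix $A\subset B\subset\{1,\ldots,N\}$. Integrating out a discarded block gives the factor $\eta(1-\theta\cdot\mathrm E\psi_i)=\eta$. On the event $\{S_0=A,\,S=B\}$, the joint law of $\theta^0$ and $(z_i)_{i\in B}$ is therefore
$$\eta^{N-|B|}\,(1-2\eta)^{|A|}\prod_{i\in B\setminus A}\eta(1+\theta\cdot\psi_i)\;\pi(\mathrm d\theta)\prod_{i\in B}P^b(\mathrm dz_i).$$
Summing over $A$ shows that the conditional law of $\theta^0$ given the pool is (3.2). Given also $\theta^0$, the blocks in the pool are active independently, with the probabilities in Step 3.

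Hence the pairs $(\theta^r,S_r)$, $r=0,\ldots,M$, are conditionally iid given the pool. The $W^r$ are exchangeable, so $p_n$ is uniform. Finally, $S_0$ is independent of the data, so copy $0$ is an iid sample given $S_0$. The pair formed by $S_r$ and copy $r$ has the same law for every $r$. ∎

*Proof of Lemma 4.1.* Since $S_0$ is independent of the data,
$$\mathrm E(\xi_n^0(h)-\xi_n(h))^2\leq(2\eta+b/n)\|h\|^2\to0. \tag{A.3}$$

Let $h\perp\mathcal H$, let $H_i$ be the sum of $h$ over block $i$, and put $\xi_n^S(h)=n^{-1/2}\sum_{i\in S}H_i$. Given $\theta^0$, the variables $H_i\mathbf 1(i\text{ is a decoy})$ are iid. Their mean is $\eta\,\mathrm E[H_i(1+\theta^0\cdot\psi_i)]$, which is zero by condition 2 of Definition 2.2. Their second moment is at most $2\eta b\|h\|^2$. By Theorem 3.1, for every $r$,
$$\mathrm E(\xi_n^r(h)-\xi_n^S(h))^2=\mathrm E(\xi_n^0(h)-\xi_n^S(h))^2\leq2\eta\|h\|^2\to0. \tag{A.4}$$

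Next let $h=\sum_\ell\beta_\ell f_\ell$ be a finite sum. Put
$$\delta=b\beta/\sqrt n,\qquad Y_i=\delta\cdot\psi_i,\qquad Y=\sum_{i\in S_0}Y_i.$$
The $Y_i$ are iid, centered, and bounded by $O(b/\sqrt n)=o(1)$. Condition 1 of Definition 2.2 gives $Y-\xi_n^0(h)\to0$ in $L^2$ and $N\,\mathrm EY_1^2\to\|h\|^2$. Consequently $\sum_{i\in S_0}Y_i^2\to\|h\|^2$ in probability.

For real $t$, let $\Lambda_t=\prod_{i\in S_0}(1+tY_i)$. It is positive for large $n$ and has mean one given $\theta^0$. Expanding the logarithm gives
$$\Lambda_t-\exp(tY-t^2\|h\|^2/2)\to0 \tag{A.5}$$
in probability. Both terms are bounded in $L^2$, because $1+x\leq e^x\leq1+x+x^2$ for $|x|\leq1$. So (A.5) also holds in $L^1$.

Now reweight the underlying probability by $\Lambda_t$. The law of $\theta^0$ is unchanged, and the blocks remain independent given $\theta^0=\theta$. Each block is discarded with probability $\eta$. Otherwise it enters the pool, with density relative to $P^b$ equal to
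$$(1-2\eta)(1+t\delta\cdot\psi)+\eta(1+\theta\cdot\psi)=1-\eta+\eta(\theta+v)\cdot\psi,$$
where $v=(1-2\eta)t\delta/\eta$. The reweighting therefore has the same effect on the law of the pool as translating $\pi$ by $v$. The $L^1$ distance between $\pi$ and its translate is at most $\sum_\ell|v_\ell|/w_\ell$. Thus, by (4.1),
$$\mathrm E\big|\mathrm E[\Lambda_t\mid\text{pool}]-1\big|\leq\sum_\ell\frac{|v_\ell|}{w_\ell}=O\Big(\frac b{\eta\sqrt n}\Big)\to0.$$

With (A.5), this shows that $\mathrm E[e^{tY}\mid\text{pool}]\to e^{t^2\|h\|^2/2}$ in probability for every $t$. Every subsequence has a further subsequence along which this holds almost surely for all rational $t$. Convergence of moment generating functions then gives the first assertion for finite sums. It extends to all of $\mathcal H$ because $\mathrm E\,\xi_n^0(h)^2\leq\|h\|^2$.

For the second assertion, take $h_0,\ldots,h_J$ and put $h=\sum_r(h_r-h_{r,\mathcal H})$. By (A.4),
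$$\sum_{r=0}^J\xi_n^r(h_r)=\xi_n^S(h)+\sum_{r=0}^J\xi_n^r(h_{r,\mathcal H})+o_{\mathrm P}(1).$$
The first term is a function of the pool, and it is asymptotically $N(0,\|h\|^2)$ by (A.3) and (A.4). Given the pool, the remaining terms are independent and asymptotically $N(0,\|h_{r,\mathcal H}\|^2)$. The characteristic function therefore converges to the required one. By (A.3) we may adjoin $\xi_n$. ∎

*Proof of Theorem 4.1.* Note that $\eta N\to\infty$ and that $|S_0|=(1-2\eta)N+O_{\mathrm P}(\sqrt{\eta N})$ under any $P$. So $S_0$ passes the threshold in Step 4 with probability tending to one. Under the null the same is true of each $S_r$.

(a) Each copy is an iid sample from $P$ of random size $n(1+o_{\mathrm P}(1))$, so (2.2) applies to it. Lemma 4.1 then gives, for each $J$,
$$(\xi_n,W^0,W^1,\ldots,W^J)\rightsquigarrow(\xi,F(\xi),F(\xi^1),\ldots,F(\xi^J)). \tag{A.6}$$

Let $q_n$ be the conditional probability that $W^1>W^0$, given the data and Step 2. Under this conditioning $W^1,W^2,\ldots$ are iid. Ties have vanishing probability by (4.2), so $p_n-q_n\to0$ in probability.

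The fraction of the first $J$ copies with $W^r>W^0$ is within $J^{-1/2}$ of $q_n$ in $L^2$. By (A.6) and (4.2) it converges, jointly with $\xi_n$, to the corresponding fraction in the limit. That fraction is within $J^{-1/2}$ of $\mathrm P(F(\xi^1)>F(\xi)\mid\xi)$ in $L^2$. Letting $J\to\infty$ proves the first claim.

If $F$ depends only on the restriction of $\xi$ to $\mathcal H$, then $F(\xi^1)$ is independent of $\xi$, and (4.2) says that $K$ is continuous. So $p_n$ and $1-K(W_n)$ are first order with the same limit, and they differ by $o_{\mathrm P}(1)$. Contiguity transfers this to the alternatives.

(b) Let $\Lambda_n$ be the likelihood ratio of the sample. It has mean at most one and its weak limit has mean one. So it is uniformly integrable, and the singular part of the alternative has vanishing mass. By Lemma 4.1, (A.3) and truncation, $\mathrm E[\Lambda_n\mid\text{pool}]\to1$ in $L^1$.

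The two laws of the pool thus merge in total variation. So do those of copies $1,\ldots,M$, which are generated from the pool alone. On the event $W^0>t_n$ we have
$$p_n\leq\frac{1+\#\{r\geq1:W^r>t_n\}}{M+1}.$$
Under $Q_n$, the right side has mean at most $P(W^0>t_n)+o(1)$. Apply Markov's inequality.

(c) Regard $\theta$ as an infinite sequence of which only the first $L$ coordinates are used. Put $s=\sum_\ell w_\ell|\mu_\ell|>0$. By Chebyshev's inequality and dominated convergence over $\ell$,
$$N^{-1}\sum_{i\leq N}\theta\cdot\psi_i=\theta\cdot\mu+o_{\mathrm P}(1)$$
uniformly in $\theta$. Only $O_{\mathrm P}(\eta N)$ blocks are discarded, so the same holds for the sum over $S$.

Up to a constant, the logarithm of the product in (3.2) is therefore $\eta N(\theta\cdot\mu+o_{\mathrm P}(1))$, uniformly in $\theta$. Since $\pi(\theta\cdot\mu>s-\epsilon)>0$ for every $\epsilon>0$, it follows that $\theta^1\cdot\mu\to s$ in probability. The labels are conditionally independent, so
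$$|S\setminus S_1|=\eta N(1+s+o_{\mathrm P}(1)),\qquad |S\setminus S_0|=\eta N(1+\theta^0\cdot\mu+o_{\mathrm P}(1)).$$
The variable $s-\theta^0\cdot\mu$ has a fixed law and is almost surely positive. Thus $|S_0|-|S_1|$ is positive and of order $\eta N$, and $S_1$ fails the threshold with probability tending to one. Then $\mathrm P(W^1\geq W^0)\to0$, and $\mathrm Ep_n\to0$. ∎

*Proof of Theorem 4.2.* Consistency follows from Lemma 2.1 and Theorem 4.1(c).

Let $C$ be symmetric. We first show that $F$ depends only on the restriction of $\xi$ to $\mathcal R$. By Lemma A.1, if $h\in\mathcal R$ then $\xi_n(h)$ is within $o_{\mathrm P}(1)$ of a rank statistic. Lemma A.2 therefore gives, for real $s$ and $t\perp\mathcal R$,
$$\mathrm Ee^{\mathrm isF(\xi)+\mathrm i\xi(h)+\mathrm i\xi(t)}=e^{-\|t\|^2/2}\,\mathrm Ee^{\mathrm isF(\xi)+\mathrm i\xi(h)}.$$
So $\xi|_{\mathcal R^\perp}$ is independent of $(F(\xi),\xi|_{\mathcal R})$. Given $\xi|_{\mathcal R}$, the variable $F(\xi)$ is both a function of $\xi|_{\mathcal R^\perp}$ and independent of it. It is therefore constant, as claimed.

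Each copy in Procedure 3.1 is an iid sample from $C$. By the central limit theorem, the empirical processes of these copies converge, jointly with $\xi_n$, to
$$\xi^{\circ r}(h)=\xi(\bar h)+\zeta^r(h-\bar h).$$
By (A.2), $\xi^{\circ r}$ agrees with $\xi^r$ on $\mathcal R$. Thus (A.6) also holds for Procedure 3.1. The proof of Theorem 4.1(a) shows that $p_n^\circ$ is first order with the same limit as $p_n$. Hence $p_n-p_n^\circ\to0$ in probability under $C$, and so also under contiguous copulas.

Under the stated smoothness, the empirical copula process equals a continuous linear function of the empirical process plus a uniformly negligible remainder (Segers, 2012, Proposition 3.1). The six statistics are therefore first order. Their limits are functions of the variables $\xi(\mathbf 1_{[0,u]}-\mathbf 1_{[0,u]}\circ g)$, where $g$ is the nontrivial element of $\mathbf G$ (Beare and Seo, 2020, proofs of Lemmas A.5 and A.6).

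The indexing functions average to zero over $\mathbf G$, so $F(\xi^1)=F(\xi^{\circ1})$ is independent of $\xi$. If the limit cdf $K$ is continuous, then (4.2) holds and $p_n=1-K(W_n)+o_{\mathrm P}(1)$. Theorems 4.3 and 4.4 of Beare and Seo (2020) state that their randomization distribution converges weakly in probability to $K$. Their p-value thus has the same expansion. ∎

*Proof of Theorem 5.1.* Since $m^2/n\to0$, with probability tending to one the $4m$ signs $x_l,y_l$, $l\leq2m$, belong to distinct observations. Their law is within $o(1)$ in total variation of that of independent fair signs. Re-ranking moves all ranks by $O_{\mathrm P}(\sqrt n)$, and $m/\sqrt n\to0$. So with probability tending to one it changes none of these signs.

A randomization then acts as follows. Put each pair $(x_l,y_l)$, which we call level $l$, in random order, and concatenate the pairs. Send each entry to the new $x$-list or the new $y$-list by a fair coin. The first $m+1$ entries of each list extend to level $m+o_{\mathrm P}(m)$.

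Take $J$ independent randomizations, and condition on their coins and orderings. Each statistic is a sum of products of two distinct independent signs, and each sign occurs in at most three products. By the central limit theorem for dependency graphs of bounded degree (Baldi and Rinott, 1989), the statistics are jointly asymptotically normal once their covariances converge. Each variance tends to $6$. A covariance is $m^{-1}$ times the sum, over pairs of entries, of the products of the two coefficients of that pair.

Two entries $k$ places apart in the concatenation become neighbors in one list with probability $2^{-k}$. The two entries of one level therefore do so with probability $1/2$. Entries whose levels differ by $j\geq1$ are $2j-1$, $2j$ or $2j+1$ places apart with probabilities $1/4$, $1/2$ and $1/4$. They become neighbors with probability $\frac98 4^{-j}$.

Two given entries at levels $l$ or above form a product with coefficient $-2$ only if the coins below level $l$ have a prescribed imbalance. This has probability $O(l^{-1/2})$. Such products contribute $O_{\mathrm P}(m^{-1/2})$ to the covariance between different statistics. By the ergodic theorem, for $r\neq r'$,
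$$\operatorname{Cov}(W^0,W^r)\to2\cdot\frac9{32}-2\cdot\frac12=-\frac7{16},$$
$$\operatorname{Cov}(W^r,W^{r'})\to\frac14+4\sum_{j\geq1}\frac{81}{64}16^{-j}=\frac{47}{80}.$$

In the limit we may thus write $W^r=Z_0+\sqrt{433/80}\,Z_r$, where $Z_1,Z_2,\ldots$ are iid standard normal and independent of $(W^0,Z_0)$. Moreover,
$$\operatorname{Var}(W^0-Z_0)=6+\frac78+\frac{47}{80}=\frac{597}{80}.$$
The $J$th moment of the p-value $\mathrm P(W^1\geq W^0\mid\text{data})$ is the probability that $W^1,\ldots,W^J$ are all at least $W^0$. By the method of moments, the p-value converges in law to $1-\Phi(\sqrt{597/433}\,Z)$ with $Z$ standard normal. Ties and Monte Carlo error are asymptotically negligible, and the result follows. ∎

*Proof of Theorem 5.2.* Fix $\epsilon>0$. For all large $n$ we shall find a density and a set $E$ of rank arrays with
$$\mathrm P(R\notin E)+\mathrm P(R^\tau\in E)\leq\epsilon, \tag{A.7}$$
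the density tending to one in Hölder norm. The theorem follows on taking $W_n=\mathbf 1_E$ and letting $\epsilon\to0$ slowly. We use two large constants, $A$ and $\lambda$, chosen in that order.

*Step 1: a random copula.* Put $k=\lceil A\sqrt n\rceil$ and $I_a=((a-1)/k,a/k]$. Call a set $I_a\times I_{a'}$ a cell, and its union with its mirror image a class. Write $[u]$ for the class of $u$. Choose a Lipschitz function $s$ of period one with $|s|\leq1$, $s(0)=0$, $\int_0^1s=0$ and $\int_0^1s^2\geq0.98$. Put $\chi(u)=s(ku_1)s(ku_2)$. Attach independent fair signs $\sigma$ to the classes, and let
$$c(u)=1+\lambda n^{-1/2}\sigma_{[u]}\chi(u).$$
This is an exchangeable copula density. It has Lipschitz constant $O(\lambda A)$ and tends uniformly to one, so it tends to one in Hölder norm.

Let $v_\kappa$ be the integral of $\chi^2$ over class $\kappa$, so that $v_\kappa\leq2/k^2$ and $\sum_\kappa v_\kappa\leq1$. Average the law of the sample over the signs. Its chi-squared divergence from the uniform law is at most
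$$\prod_\kappa\cosh(\lambda^2v_\kappa)-1\leq e^{\lambda^4/k^2}-1\to0.$$
For events not involving the signs, we may therefore take the $U_i$ to be uniform on the square. In particular, with probability tending to one no class contains more than $\log n$ of them.

*Step 2: the statistic.* Let $\beta=(\beta_1,\beta_2)$ be a pair of Lipschitz functions vanishing at $0$ and $1$. For a rank array $r$ put
$$Y_{ij}=r_{ij}/n+n^{-1/2}\beta_j(r_{ij}/n).$$
For large $n$ this is increasing in $r_{ij}$. Let $\rho$ be a small absolute constant. The uniform quantile processes converge weakly to Brownian bridges. Hence there is a finite set $\mathcal B$ of pairs, not depending on $\lambda$ or $n$, with the following property. When $r=R$ and $n$ is large, with probability at least $1-\epsilon/4$ some $\beta\in\mathcal B$ satisfies
$$\max_{i,j}|Y_{ij}-U_{ij}|\leq\rho/k. \tag{A.8}$$
Call row $i$ lone if $[Y_i]$ contains no other $Y_l$. Define
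$$T_\beta(r)=n^{-1/2}\sum_{i\text{ lone}}\sigma_{[Y_i]}\chi(Y_i),\qquad E=\Big\{r:\max_{\beta\in\mathcal B}T_\beta(r)>3\lambda/4\Big\}.$$

Given the sample and $R^\tau$, the signs are independent. The conditional mean of $\sigma_\kappa$ is
$$\tanh\sum_{U_l\in\kappa}\operatorname{artanh}(\lambda n^{-1/2}\chi(U_l))=\lambda n^{-1/2}\sum_{U_l\in\kappa}\chi(U_l)+O(n^{-3/2}\log^3n),$$
on the event at the end of Step 1. For $r=R$ or $r=R^\tau$, it follows that $T_\beta(r)$ has conditional variance at most one and conditional mean $\lambda\Gamma_\beta(r)+o_{\mathrm P}(1)$, where
$$\Gamma_\beta(r)=\frac1n\sum_{i\text{ lone}}\ \sum_{l:\,U_l\in[Y_i]}\chi(Y_i)\chi(U_l).$$
We shall show that for large $A$ and $n$, with probability at least $1-\epsilon/2$,
$$\max_\beta\Gamma_\beta(R)\geq0.9\quad\text{and}\quad\max_\beta\Gamma_\beta(R^\tau)\leq0.6. \tag{A.9}$$
For large $\lambda$, Chebyshev's inequality then gives (A.7) on average over the signs, and hence for some choice of them.

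*Step 3: terms with $l\neq i$.* Treat $R$ as the case $\tau=0$. The cell of $Y_i$ is obtained from $U_i$ and $\tau_i$ through four monotone maps from $[0,1]$ to $\{1,\ldots,k\}$, one for each coordinate and each value of $\tau_i$. With probability tending to one, all gaps within each column of the sample exceed $n^{-3}$. We may then place the jumps of these maps at multiples of $n^{-3}$. This leaves $2^ne^{o(n)}$ choices for $\tau$ and the maps. Fix one.

Suppose that at least $n/100$ indices $l$ have $U_l\in[Y_{i(l)}]$ for some $i(l)\neq l$. The graph with edges $\{l,i(l)\}$ is 3-colorable. So some set $D$ of at least $n/300$ such indices has $i(l)\notin D$ for every $l\in D$.

For fixed $D$, condition on the rows outside $D$. Each $U_l$ with $l\in D$ must fall in a given set of area at most $2n/k^2\leq2/A^2$. Summing over $D$, $\tau$ and the maps bounds the probability by
$$4^ne^{o(n)}(2/A^2)^{n/300},$$
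which tends to zero for large $A$. Each $l$ is paired with at most one lone $i$. So with probability tending to one, the terms with $l\neq i$ contribute at most $0.01$ in absolute value to every $\Gamma_\beta$.

*Step 4: the observed ranks.* Take $\beta$ satisfying (A.8). Then $\chi(Y_i)=\chi(U_i)+O(\rho)$, and $Y_i$ lies in the cell of $U_i$ for all but a fraction $4\rho+o_{\mathrm P}(1)$ of the rows.

If row $i$ is not lone, another $U_l$ lies within $3/k$, in each coordinate, of $U_i$ or its mirror image. The expected fraction of such rows is $O(A^{-2})$. Since $n^{-1}\sum_i\chi(U_i)^2\to(\int s^2)^2\geq0.96$, the first bound in (A.9) follows for small $\rho$ and large $A$.

*Step 5: the randomized ranks.* It suffices to show that at most $0.59n$ rows have $U_i\in[Y_i]$. Let $V_i$ be $U_i$ with its coordinates swapped when $\tau_i=1$. Such a row has $Y_{i1}$ in the same interval $I_a$ as either $V_{i1}$ or $V_{i2}$.

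Consider first the rows for which it is $V_{i2}$. Among rows with the same $\tau_i$, the variable $Y_{i1}$ increases with $V_{i1}$. Their points $V_i$ therefore occupy a monotone chain of at most $2k$ cells. There are at most $4k\log n=o(n)$ such rows.

Call a row matched at $a$ if $Y_{i1}$ and $V_{i1}$ both lie in $I_a$. Call $a$ double if both a swapped and an unswapped row are matched there. Uniformly in $a$, the interval $I_a$ contains $V_{i1}$ for $(1+o_{\mathrm P}(1))n/(2k)$ rows of each kind. If at most $k/10$ indices are double, then at most $(0.55+o_{\mathrm P}(1))n$ rows are matched, which is enough.

Divide $\{1,\ldots,k\}$ into runs of 50 consecutive indices, the last possibly shorter. Suppose a run contains double indices $a_1<a_2<a_3<a_4$. Choose rows $i_1,\ldots,i_4$ matched at these indices, with $i_1,i_4$ swapped and $i_2,i_3$ unswapped. Then
$$U^*_{i_12}<U^*_{i_21}<U^*_{i_31}<U^*_{i_42}.$$
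Put $x=a_2/k$ and $N_j(x)=\#\{i:U_{ij}\leq x\}$. Let $B(x)$ be the number of entries in the second column of $U^*$ that lie below the $N_1(x)$th smallest entry of its first column.

Since $R_{i_21}\leq N_1(x)<R_{i_31}$, the number $B(x)$ lies between $R_{i_12}$ and $R_{i_42}$. So does $N_2(x)$. With probability tending to one, the intervals of each run together contain at most $51n/k$ of the $U_{i2}$, and then
$$|B(x)-N_2(x)|\leq51n/k. \tag{A.10}$$

Under the uniform law, the ranks and the two vectors of order statistics are mutually independent. For fixed $x$, the variable $N_2(x)$ is thus binomial and independent of $B(x)$. So (A.10) has probability $O(A^{-1}(x(1-x))^{-1/2})$. The expected number of points $x=a/k$, $0<a<k$, satisfying (A.10) is $O(k/A)$, and this number does not involve $\beta$.

Runs with at most three double indices contribute at most $0.06k+3$ of them. Every other run contains a point satisfying (A.10). With probability $1-O(A^{-1})-o(1)$, at most $k/10$ indices are therefore double, for every $\beta$. This proves (A.9). ∎
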